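# The Value of Longer Forecasts in Convex and Moment Robust Optimization under a Turnover Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Zhang rebalance a portfolio under a Euclidean turnover limit by solving a two-stage moment robust model in every period. We determine how much can be gained by using $W$ stages. Suppose that the costs are convex, $G$-Lipschitz and forecast exactly, and that the feasible set has diameter $D$ and takes $\tau\ge2$ periods to cross. In dimension three or more, the least worst-case regret per period is of order $GD\min\{1,(\tau/W)^{7/5}+1/W\}$. We also find the exact order for strongly convex costs. Both orders are attained by solving the $W$-stage model once every $\lceil W/2\rceil$ periods. In the moment robust portfolio model with a non-affine utility and bounded, uniformly nondegenerate moments, solving every $v$ periods has regret $O(1/(v(W-v+1)))$, even on scenario trees. A two-asset example shows that this order is tight for every $v$, and that no policy improves on order $W^{-2}$. Solving in every period therefore loses a factor of order $W$ in the worst case.

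## 1 Introduction

A moment robust model protects a decision against every distribution with given moments, an idea that goes back to Scarf [12]. Mehrotra and Zhang [8] placed such a model in each of two stages. In their portfolio application, the stages are linked by a limit on the Euclidean distance between consecutive portfolios. They solve the model anew each day, and observe that it can outperform a one-stage model when forecasts are informative. We ask how much further stages would gain, and whether solving every day is the right way to use them.

In online optimization, a turnover limit is called a ramp constraint. The closest earlier work is by Badiei, Li and Wierman [1]. For Lipschitz convex costs known $W$ periods ahead, they obtain regret of order $1/W$ per period from the averaged fixed horizon policy of [5]. They also prove it asymptotically optimal within a class of "forward looking" algorithms. If the limit is replaced by a quadratic penalty and the costs are smooth and strongly convex, the regret decays exponentially in $W$ [4]. Lin et al. [6] show that an alternating chain of tight constraints can destroy the exponential decay of sensitivities. Following a plan for several periods before solving again was studied by Chen et al. [2] for switching costs and noisy forecasts. It was also studied by Grüne et al. [3], whose performance estimates for stabilizing control can be best at half the horizon.

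We study the problem

$$\min\ \mathbb E\sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad x_t\in\mathcal X,\quad \|x_t-x_{t-1}\|\le\delta,\quad t=1,\dots,T, \tag{1.1}$$

where $x_0\in\mathcal X$ is given and the norm is Euclidean. The portfolio model of [8, Section 6.2], with unrestricted support, has the costs

$$f_t(x)=\sup\{\mathbb E_{\mathbb P}[U(\tilde q^Tx)]:\ \tilde q\text{ has mean }\mu_t\text{ and covariance }\Sigma_t\text{ under }\mathbb P\}, \tag{1.2}$$

where $U$ is convex and piecewise linear. Let $\Pi(W,v)$ be the policy that solves the $W$-stage model, follows its solution for $v$ periods, and repeats. The experiments in [8] compare $\Pi(2,1)$ with $\Pi(1,1)$.

Let the costs be $G$-Lipschitz and $\alpha$-strongly convex, where $\alpha=0$ is allowed, and let $\mathcal X$ have diameter at most $D$. Put $\tau=D/\delta$, $\kappa=G/(\alpha D)$ and

$$\Psi(W)=\Big(\frac\tau W\Big)^2+\min\Big\{\Big(\frac\tau W\Big)^{7/5},\Big(\frac{\kappa\tau^2}{W^2}\Big)^{7/3}\Big\}+\min\Big\{\frac1W,\frac\kappa{W^2}\Big\}. \tag{1.3}$$

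Our main result concerns exact forecasts, $\tau,\kappa\ge2$ and dimension at least three. It states that the least worst-case regret per period is $GD\min\{1,\Psi(W)\}$, up to absolute constants. The policy $\Pi(W,\lceil W/2\rceil)$ attains this order, and the lower bound covers all randomized policies.

The usual argument pays $O(GD\tau)$ for one reconnection per window and gives $O(GD\tau/W)$. We know of no better earlier bound. For $\alpha=0$, it needs $W$ of order $\tau/\epsilon$ to guarantee regret $\epsilon GD$, whereas the true order is $\tau\epsilon^{-5/7}+\epsilon^{-1}$. This improvement uses the Euclidean norm chosen in [8], and it fails for an $\ell_1$ limit.

We then return to the costs (1.2). For a non-affine $U$ and bounded, uniformly nondegenerate moments, $\Pi(W,v)$ has regret $O(1/(v(W-v+1)))$ on every scenario tree. Two assets with exact forecasts already attain this order for all $1\le v\le W$.

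Section 2 fixes the setting. Section 3 expresses the loss from one commitment through Lagrange multipliers. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats the portfolio model.

## 2 Definitions and Assumptions

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\Delta x_t=x_t-x_{t-1}$. Costs evolve on a finite scenario tree, and $f_t$ is observed before $x_t$ is chosen. Decisions are nonanticipative, and $\mathbb E_t$ denotes expectation conditional on the node in period $t$. Forecasts are *exact* if the tree is a single path.

**Definition 1** *For $1\le v\le W$, the policy $\Pi(W,v)$ solves (1.1) in periods $t=1,v+1,2v+1,\dots$, starting from the current node and decision and keeping only periods $t,\dots,\min\{t+W-1,T\}$. It follows any optimal solution for $v$ periods. With exact forecasts, a $W$-forecast policy is any rule, possibly randomized, that chooses a feasible $x_t$ from $f_1,\dots,f_{t+W-1}$.*

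**Definition 2** *The regret of a policy $\Pi$ on a class of instances is*

$$\operatorname{Reg}(\Pi)=\limsup_{T\to\infty}\ \sup\ \frac1T\big(\text{expected cost of }\Pi-\text{optimal value of (1.1)}\big),$$

*where the supremum is over the instances of length $T$.*

**Assumption 1** *The set $\mathcal X\subset\mathbb R^n$ is convex and compact, with diameter at most $D$, and $\tau\ge2$.*

**Assumption 2** *Every $f_t$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal X$, with $\alpha\ge0$ and $\kappa\in[2,\infty]$.*

For upper bounds, $\tau,\kappa\ge2$ can be arranged by enlarging $D$ and $G$. In the proofs of Sections 3–5 we rescale so that $G=D=1$. Then $\delta=1/\tau$ and $\alpha=1/\kappa$. We set $f_t=+\infty$ outside $\mathcal X$.

## 3 Multipliers and the Loss from One Commitment

Call $p$ a *multiplier sequence* for a feasible $u$ if it is nonanticipative and

$$p_t=\|p_t\|\,\Delta u_t/\delta,\qquad h_t:=\mathbb E_tp_{t+1}-p_t\in\partial f_t(u_t). \tag{3.1}$$

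The first condition says that $p_t$ is normal to the ball of radius $\delta$ at $\Delta u_t$.

**Lemma 1** *An optimal solution $u$ of (1.1) has a multiplier sequence with $p_{T+1}=0$, $\|h_t\|\le1$ and $\|p_t\|\le3\tau$.*

**Proof** A constant trajectory at a relative interior point of $\mathcal X$ near $x_0$ satisfies the turnover limits strictly. The subdifferential sum rule [10, Theorem 23.8] therefore gives (3.1), with $p_{T+1}=0$.

The cost $f_t$ extends from $\mathcal X$ to a convex 1-Lipschitz function on $\mathbb R^n$. Hence $h_t=g+\nu$, where $\|g\|\le1$ and $\nu$ is normal to $\mathcal X$ at $u_t$. Since $u_{t-1},u_{t+1}\in\mathcal X$, (3.1) gives $\langle\nu,p_t\rangle\ge0\ge\langle\nu,p_{t+1}\rangle$. Thus $\|h_t\|^2\le\langle g,h_t\rangle$, and $\|h_t\|\le1$.

Extend $u$ as a constant and $p$ as zero beyond $T$. Fix $t$ and put $H_j=\langle p_j,u_{j-1}-u_{t-1}\rangle$ for $j\ge t$. Then $H_t=0$, $H_j\le\|p_j\|$, and

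$$\mathbb E_jH_{j+1}\ge H_j+\|p_j\|/\tau-1.$$

Backward induction gives $H_j\le\tau$. Sum the inequality over $k=\lceil\tau\rceil$ periods and use $\mathbb E_t\|p_{t+j}\|\ge\|p_t\|-j$. This gives $k\|p_t\|-k(k-1)/2\le\tau(\tau+k)$, so $\|p_t\|\le3\tau$. ∎

For any pair satisfying (3.1) and any feasible $w$, define

$$B_t(u,w)=f_t(w_t)-f_t(u_t)-\langle\mathbb E_tp_{t+1},w_t-u_t\rangle+\langle p_t,w_{t-1}-u_{t-1}\rangle.$$

The multiplier terms telescope in expectation. Strong convexity and $\|\Delta w_t\|\le\delta$ give

$$B_t(u,w)\ge\frac\alpha2\|w_t-u_t\|^2+\langle p_t,\Delta u_t-\Delta w_t\rangle, \tag{3.2}$$

$$\langle p_t,\Delta u_t-\Delta w_t\rangle\ge\frac{\|p_t\|}{2\delta}\|\Delta u_t-\Delta w_t\|^2. \tag{3.3}$$

The quantities $B_t$ are the value losses of turnpike theory [7]. Pairing a difference of multipliers with a difference of trajectories is also classical [11]. We apply this device to three trajectories.

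Condition on a node at which $\Pi(W,v)$ solves its model, and renumber that period as 1. Assume that more than $W$ periods remain, since otherwise the plan is optimal. Starting from the current decision, let

- $x$ be the $W$-stage plan, with multipliers $p$;
- $y$ be optimal for the whole remaining horizon;
- $z$ follow $x$ through period $v$ and be optimal afterwards, with multipliers $q_t$ for $t>v$.

The *loss* of this commitment is $L=\mathbb E\sum_t(f_t(z_t)-f_t(y_t))$. The expected losses add up to the total excess cost of the policy. A uniform bound on $L$, divided by $v$, therefore bounds the regret. Put $N=W-v+1$ and

$$d_t=y_t-x_t,\qquad K_t=\mathbb E\langle q_{t+1}-p_{t+1},d_t\rangle,\qquad b_t=\mathbb E[B_t(x,y)+B_t(z,x)+B_t(z,y)].$$

**Lemma 2** *Suppose that $L>0$. The $N$ dates $v,\dots,W$ can be partitioned into intervals, at most two for each level $\eta\in\{L,2L,4L,\dots\}\cap(0,6\tau]$, such that an interval $[i,j]$ of level $\eta$ satisfies*

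$$K_t\ge\eta\quad(i\le t\le j),\qquad b_{i+1}+\dots+b_j\le\eta. \tag{3.4}$$

**Proof** For $v\le t\le W$, let

$$I_t=\mathbb E\sum_{j\le t}B_j(x,y)+\mathbb E\sum_{v<j\le t}B_j(z,x),\qquad J_t=\mathbb E\sum_{j>t}B_j(z,y).$$

The cost terms in these three sums add up to $-L$. Their multiplier terms telescope to the expectations of

$$-\langle p_{t+1},y_t-x_t\rangle,\qquad-\langle q_{t+1},x_t-z_t\rangle,\qquad\langle q_{t+1},y_t-z_t\rangle.$$

Hence $K_t=L+I_t+J_t$. The sequence $Z_t=I_t-J_t$ has increments $b_t\ge0$, and $L+|Z_t|\le K_t\le6\tau$. Group the dates by the sign of $Z_t$ and by the level for which $\eta\le L+|Z_t|<2\eta$. ∎

## 4 Regret of the $W$-Stage Model

Strong convexity alone gives a bound that holds on every scenario tree.

**Theorem 1** *Under Assumptions 1–2 with $\alpha>0$,*

$$\operatorname{Reg}(\Pi(W,v))\lesssim\frac{G^2\tau^2}{\alpha\,v(W-v+1)}.$$

**Proof** On an interval satisfying (3.4), we have $\eta\le6\tau\,\mathbb E\|d_t\|$. By (3.2), $b_t\ge\alpha\eta^2/(72\tau^2)$ for $i<t\le j$. The interval thus has at most $1+72\kappa\tau^2/\eta\lesssim\kappa\tau^2/\eta$ dates. Summing over the levels gives $N\lesssim\kappa\tau^2/L$. ∎

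With exact forecasts we can also use the curvature in (3.3). When $K_t$ is large and $b_t$ is small, the trajectories drift along $d_t$ or against it. Since $\mathcal X$ is bounded, the drift must reverse. The next lemma accounts for the cost of these reversals.

**Lemma 3** *With exact forecasts, an interval satisfying (3.4) has*

$$j-i\lesssim\frac{\tau^2}\eta+\min\Big\{\frac{\tau^{7/2}}{\eta^{5/2}},\frac{(\kappa\tau^2)^{7/11}}{\eta^{3/11}}\Big\}+\frac\kappa\eta\mathbf 1\{\eta\le5\}, \tag{4.1}$$

*where the last term is zero for $\eta>5$ even if $\kappa=\infty$.*

**Proof** We derive estimates for single dates, cut the interval into blocks, and bound the average of $b_t$ on each block from below.

**Step 1. Estimates for One Date**

For $i\le t<j$, put

$$P_t=\|p_{t+1}\|,\quad Q_t=\|q_{t+1}\|,\quad S_t=P_t+Q_t,\quad M_t=Q_t-P_t,\quad A_t=\langle p_{t+1}+q_{t+1},d_t\rangle.$$

Then $\eta\le S_t\|d_t\|$ and $S_t\le6\tau$. Lemma 1 and (3.2) give

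$$|S_{t+1}-S_t|,\ |M_{t+1}-M_t|\le2,\qquad|A_{t+1}-A_t|\le2\|d_{t+1}\|+b_{t+1}. \tag{4.2}$$

The last bound uses $|\langle p_{t+1}+q_{t+1},\Delta d_{t+1}\rangle|\le b_{t+1}$.

In the rest of this step, all increments have index $t+1$. By (3.2)–(3.3),

$$2\delta b_{t+1}\ge P_t\|\Delta x-\Delta y\|^2+Q_t\|\Delta z-\Delta x\|^2+Q_t\|\Delta z-\Delta y\|^2. \tag{4.3}$$

Let $\omega_t=\delta\eta/S_t$, so that $\eta/(6\tau^2)\le\omega_t\le\delta\|d_t\|$. With $\beta_t=2\sqrt{\omega_tb_{t+1}/\eta}$, (4.3) implies

$$\|\Delta d\|\le\beta_t,\qquad\Big|\frac{\delta A_t}{S_t}-\langle\Delta x,d_t\rangle\Big|=\frac{Q_t}{S_t}|\langle\Delta z-\Delta x,d_t\rangle|\le\beta_t. \tag{4.4}$$

Call $t$ *good* if $M_tA_t>S_t\eta/2$, and *bad* otherwise. At a good date, $|A_t|>\eta/2$, and $M_t$ has the sign of $A_t$. Substituting (3.1) gives the identity

$$S_tK_t-M_tA_t=2P_tQ_t\langle\Delta z-\Delta x,d_t\rangle/\delta.$$

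At a bad date, it follows that $Q_t\|\Delta z-\Delta x\|\ge\delta\eta/(4\|d_t\|)$. Then (4.3) gives

$$b_{t+1}\ge\frac{\delta\eta^2}{32S_t\|d_t\|^2}. \tag{4.5}$$

**Step 2. Division into Blocks**

Cut $i,\dots,j-1$ into consecutive blocks. A block starting at $t_0$, with $\rho=\|d_{t_0}\|$, ends as soon as its sum of $\omega_t$ reaches $9\rho$. Only the last block may be incomplete. For a block, let $\ell$ be its length, $\sigma$ its sum of $b_{t+1}$, and $F=\eta/\rho\le6\tau$. Then

$$\ell\le1+54\tau^2/F\le57\tau^2/F. \tag{4.6}$$

The incomplete block has length $O(\tau^2/\eta)$. A block with $\sigma>\eta\rho/160$ has $\sigma/\ell\gtrsim\eta^2/\tau^2$. By (3.4), all such blocks together also have length $O(\tau^2/\eta)$.

Now consider a complete block with $\sigma\le\eta\rho/160$. By Cauchy–Schwarz, the sum of $\beta_t$ before its last date is at most $\rho/2$. The last $\omega_t$ is therefore at most $3\delta\rho/2\le\rho$. Over the whole block, $\sum\omega_t\le10\rho$, and so $\sum\beta_t\le\rho/2$.

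Consequently $\rho/2\le\|d_t\|\le3\rho/2$ on the block and at the next date. By (3.2),

$$\sigma/\ell\ge\alpha\rho^2/8. \tag{4.7}$$

Since $\mathcal X$ has diameter at most 1, summation by parts gives $|\sum\langle\Delta x_{t+1},d_t\rangle|\le\rho+\sum\beta_t$. With (4.4), this yields

$$\Big|\sum\delta A_t/S_t\Big|\le2\rho. \tag{4.8}$$

If $F<5$, then $\eta<5$, and (4.7) gives $\sigma/\ell\gtrsim\alpha\eta^2$. These blocks account for the last term of (4.1).

**Step 3. The Cost of a Reversal**

For the remaining blocks, which have $F\ge5$, we claim that

$$\sigma\gtrsim F^{5/2}\tau^{-3/2}. \tag{4.9}$$

If the block has at least $\tau$ bad dates, (4.5) gives $\sigma\gtrsim F^2/\tau$. This suffices because $F\le6\tau$.

Otherwise the bad dates contribute at most $3\rho/2$ to each of $\sum\omega_t$ and $\sum\delta|A_t|/S_t$. Each good date contributes at least $\omega_t/2$ to the latter sum, so together they contribute at least $15\rho/4$. By (4.8), $A_t$ takes both signs at good dates.

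Choose good dates $t$ and $t+k$ of opposite signs, with only bad dates between them. By (4.2), $|M_t|\le2k$ and

$$|A_t|\le3\rho k+\sigma-\eta/2\le3\rho k.$$

Since $t$ is good, $k>k_0:=\sqrt{S_tF/12}$. From $S_t\ge2F/3$ and $F\ge5$, we obtain $1\le k_0\le S_t/2$. The $\lfloor k_0\rfloor$ dates after $t$ are therefore bad, and $S$ is at most $2S_t$ at each of them. Now (4.5) gives

$$\sigma\gtrsim\frac{k_0\delta F^2}{S_t}\gtrsim\frac{\delta F^{5/2}}{\sqrt{S_t}},$$

which proves (4.9).

**Step 4. Summation over Blocks**

By (4.6) and (4.9), the remaining blocks satisfy

$$\sigma/\ell\gtrsim(\eta/(\tau\rho))^{7/2}\ge(\eta/\tau)^{7/2}.$$

Take the geometric mean of the first bound and (4.7), with weights $4/11$ and $7/11$. This gives $\sigma/\ell\gtrsim\alpha^{7/11}(\eta/\tau)^{14/11}$ as well. Since the values of $\sigma$ add up to at most $\eta$, these blocks account for the middle term of (4.1). ∎

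**Theorem 2** *Under Assumptions 1–2 with exact forecasts, and with $N=W-v+1$,*

$$\operatorname{Reg}(\Pi(W,v))\lesssim GD\,\frac Nv\,\Psi(N).$$

*In particular, $\operatorname{Reg}(\Pi(W,\lceil W/2\rceil))\lesssim GD\min\{1,\Psi(W)\}$.*

**Proof** Assume $L>0$, and sum (4.1) over the intervals of Lemma 2. The one extra date in each interval is absorbed by $\tau^2/\eta$. The sums are geometric, so $N$ is at most a constant times the right side of (4.1) at $\eta=L$. One of its three terms is thus $\gtrsim N$, and accordingly

$$L\lesssim\frac{\tau^2}N,\quad\text{or}\quad L\lesssim\min\Big\{\frac{\tau^{7/5}}{N^{2/5}},\frac{(\kappa\tau^2)^{7/3}}{N^{11/3}}\Big\},\quad\text{or}\quad L\lesssim\min\Big\{1,\frac\kappa N\Big\}.$$

In each case $L\lesssim N\Psi(N)$. For $v=\lceil W/2\rceil$, we have $W/2\le N\le2v$. Finally, no feasible policy has regret above $GD$. ∎

## 5 A Matching Lower Bound

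In this section $\mathcal X$ is the ball of diameter $D=1$ centered at $x_0=0$. We redefine

$$N=144\max\{W,\lceil\tau\rceil\},\qquad s=\tau/N.$$

We will construct two trajectories that stay apart while satisfying the optimality conditions for the same $N$ costs.

**Definition 3** *Let $r>0$ and $\alpha'\in[\alpha,1/2]$. An $(r,\alpha')$-fork consists of two paths $u^\pm_1,\dots,u^\pm_{2N}$ in $\mathcal X$ with steps at most $\delta$, and vectors $p_1^\pm,\dots,p^\pm_{2N+1}$, such that:*

1. *$p^\pm_1=p^\pm_{2N+1}=0$, and each other $p_t^\pm$ is normal to the ball of radius $\delta$ at $\Delta u_t^\pm$;*
2. *the increments $h_t^\pm=p^\pm_{t+1}-p_t^\pm$ have norm at most $1/2$;*
3. *for $t\le N$, the gap $d_t=u_t^+-u_t^-$ satisfies $r\le\|d_t\|\le3r$ and $\langle h_t^+-h_t^-,d_t\rangle\ge\alpha'\|d_t\|^2$.*

**Lemma 4** *If an $(r,\alpha')$-fork exists, every $W$-forecast policy has regret $\gtrsim\alpha'r^2$.*

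**Proof** Let $m_t$ be the midpoint of $u_t^+$ and $u_t^-$, and put

$$g_t^\pm(x)=\langle h_t^\pm,x-m_t\rangle+\frac{\alpha'}2\|x-u_t^\pm\|^2.$$

Draw a uniform sign $\varsigma$. Set $f_t=\max\{g_t^+,g_t^-\}$ for $t\le N$, and $f_t=g_t^\varsigma$ for $N<t\le2N$. These costs satisfy Assumption 2. For $t\le N$,

$$(g_t^+-g_t^-)(u_t^\pm)=\pm\tfrac12\langle h_t^+-h_t^--\alpha'd_t,d_t\rangle.$$

Condition 3 therefore gives $h_t^\varsigma\in\partial f_t(u_t^\varsigma)$.

Let $w$ be the path of the policy. By telescoping and (3.2), its cost exceeds that of $u^\varsigma$ by at least $\frac{\alpha'}2\sum\|w_t-u_t^\varsigma\|^2$. For $t\le N/2$, the decision $w_t$ is independent of $\varsigma$. The expected excess is thus at least $\alpha'r^2N/16$.

Let $k=\lceil\tau\rceil$. Precede the fork by the $k$ costs $\frac{\alpha'}2\|x-(j/k)u_1^-\|^2$, and follow it by the $k$ costs $\frac{\alpha'}2\|x-(1-j/k)u_{2N}^\varsigma\|^2$, where $j=1,\dots,k$. A path that moves linearly from $0$ to $u_1^\varsigma$, and later from $u_{2N}^\varsigma$ to $0$, pays at most $9k\alpha'r^2/2\le\alpha'r^2N/32$ in these periods. The policy pays at least zero.

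The whole episode has at most $3N$ periods. Repeat it with independent signs, and fix signs for which the excess is at least its mean. ∎

**Theorem 3** *Let $n\ge3$, let $\tau,\kappa\ge2$, and let $\mathcal X$ be a ball of diameter $D$. On the costs allowed by Assumption 2, every $W$-forecast policy has regret $\gtrsim GD\min\{1,\Psi(W)\}$.*

**Proof** Since $\Psi(N)\gtrsim\min\{1,\Psi(W)\}$, it suffices to obtain each term of $\Psi(N)$.

**Step 1. A Zigzag**

We use an alternating chain, as in [6]. On a line, take

$$r=\min\{1/2,\kappa/(8N)\},\qquad u_t^\pm=(-1)^t\delta/2\pm r/2.$$

For $2\le t\le N+1$, put $p_t^-=(-1)^t/8$ and $p_t^+=p_t^-+(t-1)/(8N)$. Let all other multipliers vanish. This is a fork with $\alpha'=1/(8rN)$, and $\alpha'r^2\gtrsim\min\{1/N,\kappa/N^2\}$.

**Step 2. A Circle**

Identify a plane with $\mathbb C$. Define $\theta,\psi\in(0,\pi)$ by $\sin(\theta/2)=\delta$ and $\tan(\psi/2)=s/10$. Put

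$$u_t^-=\tfrac12e^{\mathrm i\theta t},\qquad u_t^+=e^{\mathrm i\psi}u_t^-,\qquad p_t^-=0,\qquad p_t^+=\lambda_t\Delta u_t^+/\delta,$$

where $\lambda_t=\frac s8\min\{t-1,2N+1-t\}$. Then

$$h_t^+=2u_t^+\big[-\delta(\lambda_t+\lambda_{t+1})+\mathrm i\cos(\theta/2)(\lambda_{t+1}-\lambda_t)\big],$$

which has norm at most $1/2$. For $t\le N$,

$$\frac{\langle h_t^+,d_t\rangle}{\|d_t\|^2}=-\delta(\lambda_t+\lambda_{t+1})+\frac s8\cos\frac\theta2\cot\frac\psi2\ge\frac12.$$

This is a fork with $\alpha'=1/2$ and $r=\sin(\psi/2)\gtrsim s$. It gives the term $s^2$.

**Step 3. A Helix that Reverses**

Let $c=c_1\min\{s^{2/5},(\kappa s^2)^{2/3}\}$, where the absolute constant $c_1\le1/16$ is chosen last. We need a lower bound of order $c^{7/2}$.

If $c<s^{2/3}$, then $c^{7/2}\le s^2$, and Step 2 suffices. If $c<\tau^{-2}$, the inequalities $c^{5/2}\le s$ and $c^{3/2}\le\kappa s^2$ give $c^{7/2}\le\min\{1/N,\kappa/N^2\}$, and Step 1 suffices. We may therefore assume that

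$$Nc^{3/2}\ge\tau,\qquad\tau\sqrt c\ge1. \tag{5.1}$$

*The paths.* For $\nu\in[-1,1]$, define

$$\chi(\nu)=\frac{c\nu}{\max\{c,\nu^2\}},\qquad\gamma(\nu)=\max\{c-\nu^2,0\}.$$

Both functions are 1-Lipschitz, $|\chi|\le\sqrt c$, and

$$\nu\chi(\nu)+\gamma(\nu)=c. \tag{5.2}$$

Let $k=\lceil\tau\rceil$ and $H=\lceil\tau/(16c)\rceil$. The sequence $\nu_t$ begins with $H$ copies of $1$, followed by $(k-1)/k,(k-2)/k,\dots,-(k-1)/k$. It continues with the negatives of all these terms, and then repeats. Put $c_t^\pm=\chi(\nu_t)\pm\gamma(\nu_t)$.

Let $r=Ac^{5/2}/s$, where $A$ is a large absolute constant. In $\mathbb C\times\mathbb R$, define $u_t^\pm=(\frac14e^{\mathrm i\varphi_t^\pm},\zeta_t^\pm)$ by

$$\varphi_1^\pm=0,\qquad\zeta_1^\pm=\pm\frac r2,\qquad\Delta\zeta_t^\pm=\delta c_t^\pm,\qquad\Delta\varphi_t^\pm=2\arcsin\Big(2\delta\sqrt{1-(c_t^\pm)^2}\Big).$$

Here $\delta\le1/4$ by (5.1). Every step has length exactly $\delta$.

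Call $t$ *central* if $\nu_t^2<c$. By (5.1), each passage of $\nu_t$ between $1$ and $-1$ contains $O(\tau\sqrt c)$ central dates. Each passage is preceded by $H$ other dates. So there are at most $C_1Nc^{3/2}$ central dates up to $2N$, for an absolute $C_1\ge1$.

The axial gap $\zeta_t^+-\zeta_t^-$ changes only at central dates, where it grows by at most $2\delta c$. For $A\ge2C_1$, it stays in $[r,2r]$.

The angular increments also differ only at central dates. There they differ by $O(\delta c^{3/2})$, since $(c_t^+)^2-(c_t^-)^2=4\chi(\nu_t)\gamma(\nu_t)$. Replacing $\nu$ by $-\nu$ interchanges these two squares, so the differences cancel over each passage. The planar part of $d_t$ therefore vanishes at noncentral dates. At central dates its norm is at most $C_2c^2$, for an absolute $C_2$.

By (5.1), $c^2\le r/A$. Hence $r\le\|d_t\|\le3r$ if also $A\ge C_2$.

The values $\chi(\nu_t)$ sum to zero over a period. Thus

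$$|\zeta_t^\pm|\le\delta(Hc+2k\sqrt c)+r\le\tfrac1{16}+5\sqrt{c_1}+Ac_1^{5/2}.$$

Both paths lie in $\mathcal X$ when $c_1$ is small enough in terms of $A$.

*The multipliers.* Put $\xi_1=0$ and, for $t\le N$,

$$\xi_{t+1}-\xi_t=\frac1{2N}+\frac{\mathbf 1\{t\text{ central}\}}{2C_1Nc^{3/2}}.$$

Afterwards let $\xi_t$ decrease linearly to $\xi_{2N+1}=0$. Then $0\le\xi_t\le1$. Define

$$p_t^\pm=c_2\tau\,\xi_t(1\pm\nu_t)\,\Delta u_t^\pm/\delta.$$

By (5.1), $\xi_t$ changes by $O(1/\tau)$ per period. So do $\nu_t$ and the unit vectors $\Delta u_t^\pm/\delta$. A small absolute $c_2\le1$, independent of $A$ and $c_1$, therefore ensures $\|h_t^\pm\|\le1/2$.

By (5.2), the axial part of $p_t^+-p_t^-$ is exactly $2c_2\tau c\,\xi_t$. For $t\le N$, it follows that

$$\begin{aligned}\langle h_t^+-h_t^-,d_t\rangle&\ge2c_2\tau cr(\xi_{t+1}-\xi_t)-C_2c^2\,\mathbf 1\{t\text{ central}\}\\&=c_2Ac^{7/2}+\Big(\frac{c_2A}{C_1}-C_2\Big)c^2\,\mathbf 1\{t\text{ central}\}.\end{aligned}$$

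Fix $A$ so large that the last coefficient is also nonnegative. Condition 3 of Definition 3 then holds with

$$\alpha'=\frac{c_2Ac^{7/2}}{9r^2}=\frac{c_2s^2}{9Ac^{3/2}}.$$

We have $\alpha'\le1/2$ by (5.1), and $\alpha'\ge1/\kappa$ when $c_1$ is small enough. Since $\alpha'r^2\gtrsim c^{7/2}$, Lemma 4 completes the proof. ∎

**Remark:** With an $\ell_1$ turnover limit in $\mathbb R^3$, $\alpha=0$ and $\tau\ge4$, every $W$-forecast policy has regret $\gtrsim GD\min\{1,\tau/W\}$. Indeed, Lemma 4 remains valid with normals to the $\ell_1$ ball. Let $z_t\in\mathbb C$ travel counterclockwise around the square $[-R,R]^2$, from a corner and in steps of $\delta$, where $R=\delta\lfloor\tau/4\rfloor$. Take $u_t^\pm=(z_t,\pm\frac14)$ and $p_t^\pm=\frac14\lambda_t(\mathrm iz_t/R,\pm1)$, with $\lambda_t$ from Step 2. This is a fork with $r=1/2$ and $\alpha'=s/8$.

## 6 The Moment Robust Portfolio Model

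### 6.1 Strong Convexity of the Robust Cost

Although $U$ is piecewise linear, taking the worst case over distributions makes the cost strongly convex.

**Proposition 1** *Let $U$ be convex, piecewise linear and not affine. Let $\mathcal X$ be a compact convex subset of $\{x:\sum_ix_i=1\}$, and let $(\mu_t,\Sigma_t)$ range over a compact set on which $\Sigma\succ0$. Then the costs (1.2) satisfy Assumption 2 for some $G$ and some $\alpha>0$.*

**Proof** By Popescu's projection theorem [9], $\tilde q^Tx$ can have any law with mean $\mu^Tx$ and standard deviation $\sigma(x)=\sqrt{x^T\Sigma x}$. Hence $f(x)=h(\mu^Tx,\sigma(x))$, where

$$h(m,\sigma)=\sup\{\mathbb E\,U(m+\sigma\xi):\mathbb E\xi=0,\ \mathbb E\xi^2=1\}.$$

This function is convex and Lipschitz, which gives a uniform $G$.

Let $\sigma_0>0$ be a uniform lower bound on $\sigma(x)$. A Gaussian $\xi$ shows that $h(m,\sigma_0)>U(m)=h(m,0)$. By compactness and convexity, there is $\gamma>0$ such that $h(m,\sigma)-\gamma\sigma$ is nondecreasing in $\sigma\ge\sigma_0$ for all relevant $m$. Therefore $f(x)-\gamma\sigma(x)$ is convex.

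The Hessian of $\sigma(x)$ is positive semidefinite, and its kernel is spanned by $x$. It is thus positive definite on $\{d:\sum_id_i=0\}$, uniformly by compactness. ∎

Theorem 1 now gives regret $O(1/(v(W-v+1)))$ for these portfolio models, with a constant independent of the scenario tree.

### 6.2 A Two-Asset Example

Take two assets with nonnegative weights summing to one, $U(z)=\max\{-z,0\}$, $\delta=1/4$ and $x_0=(\frac12,\frac12)$. Allow the moments

$$\mu_t=2a_t(1,-1)^T,\qquad\Sigma_t=8I-\mu_t\mu_t^T,\qquad|a_t|\le1/2.$$

Scarf's bound [12] states that the largest value of $\mathbb E\max\{-Z,0\}$, given mean $m$ and variance $\sigma^2$, is $(\sqrt{m^2+\sigma^2}-m)/2$. With $x=(\frac{1+\xi}2,\frac{1-\xi}2)$, the costs become

$$f_t(\xi)=\phi(\xi)-a_t\xi,\qquad\phi(\xi)=\sqrt{1+\xi^2},\qquad\xi\in[-1,1].$$

Here $1/3\le\phi''\le1$, and the turnover limit is $|\Delta\xi_t|\le\bar\delta:=\sqrt2/4$.

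**Theorem 4** *In this model, for all $1\le v\le W$,*

$$\frac1{v(W-v+1)}\lesssim\operatorname{Reg}(\Pi(W,v))\lesssim\frac1{v(W-v+1)}.$$

*The upper bound holds on scenario trees, and the lower bound holds with exact forecasts. Moreover, every $W$-forecast policy has regret $\gtrsim W^{-2}$.*

**Proof** The upper bound is Theorem 1. For the lower bounds put $\epsilon=\bar\delta/12$. We specify a path $u$ and multipliers $p$, and enforce (3.1) by setting

$$a_t=\phi'(u_t)-(p_{t+1}-p_t). \tag{6.1}$$

In both constructions $|u_t|\le\bar\delta$ and $|p_t|\le3\epsilon/2$, so $|a_t|\le1/2$. Unused periods have $u_t=p_t=a_t=0$. The excess cost of a path $\xi$ over $u$ is $\sum_tB_t(u,\xi)$.

**Step 1. Arbitrary Policies and Long Commitments**

Fix $N\ge1$ and $r=\epsilon/(2N)$. For $1\le t\le N+1$, put $u_t^-=(-1)^t\bar\delta/2$ and $u_t^+=u_t^-+r$. Both paths return to zero in period $N+2$. For $2\le t\le N+1$, put

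$$p_t^-=(-1)^t\epsilon,\qquad p_t^+=p_t^-+\sum_{j<t}\big(\phi'(u_j^+)-\phi'(u_j^-)\big).$$

These multipliers have sign $(-1)^t$ and magnitude at least $\epsilon/2$. Let the others vanish. The two cost sequences given by (6.1) agree through period $N$. Choose one of them uniformly at random.

Suppose that $\xi_1$ is chosen without seeing period $N+1$. With probability at least $1/2$, the selected path $u$ has $|\xi_1-u_1|\ge r/2$. In that event, either $|\xi_t-u_t|\ge r/4$ for all $t\le N$, or $\sum_{t=2}^N|\Delta\xi_t-\Delta u_t|\ge r/4$. In one dimension,

$$p_t(\Delta u_t-\Delta\xi_t)=|p_t|\,|\Delta u_t-\Delta\xi_t|.$$

So (3.2) gives an excess of at least $\min\{Nr^2/96,\epsilon r/8\}\gtrsim1/N$.

Independent repetitions with $N=W$ prove the bound $W^{-2}$ for every policy.

For $\Pi(W,v)$ with $v>W/32$, take $N=W-v+1$ and begin each episode in the last period of a commitment. The decision in that period was made without seeing period $N+1$ of the episode. Episodes can be spaced at most $4W$ periods apart. The regret is therefore $\gtrsim1/(WN)\gtrsim1/(vN)$.

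**Step 2. An Instance for Short Commitments**

Let $v\le W/32$ and $\bar k=\lfloor W/(16v)\rfloor$. We repeat an episode whose length is the least multiple of $v$ above $2W$. Number its periods from $0$, so that the policy solves its model at the dates $kv$.

Choose signs $\varsigma_1,\dots,\varsigma_{2W}$ with $\varsigma_{2j}=-\varsigma_{2j-1}$ and

$$\varsigma_{kv}=(-1)^k\quad(1\le k\le\bar k),\qquad\varsigma_{kv+W}=(-1)^k\quad(0\le k\le\bar k).$$

This is possible because two prescribed dates are adjacent only if $v=1$, and then their signs are opposite. Put $\varsigma_t=0$ at all other dates, and define

$$u_t=\bar\delta\sum_{j\le t}\varsigma_j,\qquad\lambda_t=\frac\epsilon W\max\Big\{0,\min\Big\{t,\frac{5W}4-t\Big\}\Big\},\qquad p_t=\varsigma_t\lambda_t.$$

Since $|f_t'(u_t)|\le2\epsilon$, the minimizer of $f_t$ lies within $\bar\delta/2$ of $u_t$. By induction, every plan stays in this band. Indeed, clipping a plan to the band takes the median of three sequences with steps at most $\bar\delta$. It therefore preserves feasibility, and it lowers every cost that it changes.

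**Step 3. Identification of the Plans**

Fix $t=kv$ with $0\le k\le\bar k$. Then $\lambda_{t+W}-\lambda_t\in[\epsilon/8,\epsilon/4]$. Choose $r_k$ of sign $-(-1)^k$ so that the numbers

$$\psi_j=|\phi'(u_j+r_k)-\phi'(u_j)|,\qquad t\le j<t+W,$$

sum to $\lambda_{t+W}-\lambda_t$. The bounds on $\phi''$ give $\epsilon/(8W)\le|r_k|\le\epsilon/W$ and $\psi_j\le\epsilon/W$. For $t\le j\le t+W$, it follows that

$$0\le\ell_j:=\lambda_t+\sum_{t\le i<j}\psi_i\le\min\{\epsilon j/W,\lambda_{t+W}\}\le\lambda_j.$$

The multipliers $p_j-(-1)^k\ell_j$ vanish at $j=t$ and $j=t+W$. In between, they have sign $\varsigma_j$ or vanish. Their increments are $f_j'(u_j+r_k)$. Thus $u+r_k$ is the unique solution of the $W$-stage problem with its first turnover limit removed.

This solution also satisfies the removed limit. For $k=0$, that follows from $\Delta u_0=0$ and the band in Step 2. For $k\ge1$, induction shows that the first step is

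$$(-1)^k\big(\bar\delta-|r_k|-|r_{k-1}|\big),$$

which is feasible. Hence $u+r_k$ is the plan that the policy uses.

By (3.2), $B_{kv}(u,\xi)\ge\lambda_{kv}|r_k|$. Since $\bar k\ge W/(32v)$, the excess cost in each episode is at least

$$\sum_{k=1}^{\bar k}\frac{\epsilon kv}W\cdot\frac\epsilon{8W}\gtrsim\frac1v.$$

An episode has at most $3W$ periods, and $W-v+1\ge W/2$. This proves the remaining case. ∎

## 7 Conclusion

For exact forecasts, $\tau,\kappa\ge2$ and dimension at least three, we have determined the optimal regret under a Euclidean turnover limit up to absolute constants. In the portfolio model of [8], the best possible worst-case order is $W^{-2}$. Solving in every period achieves only $W^{-1}$, while solving once per half window achieves the optimal order.

The costs in Theorem 3 are general nonsmooth convex functions. For costs of the form (1.2), our bounds are sharp in $W$ and $v$ only. The sharp dependence on $\tau$ remains open for those costs, for dimensions one and two, and for scenario trees.
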